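# Local convergence of a sequential quadratic programming method for upper-$\mathcal C^2$ problems without the Kurdyka–Łojasiewicz property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Petra proved that their line search sequential quadratic programming (SQP) method for upper-$\mathcal C^2$ objectives converges if a potential function has the Kurdyka–Łojasiewicz (KL) property, and converges R-linearly if the KL exponent is at most $1/2$. We determine how often these conclusions can fail when no KL property is assumed and the inequality constraints are also nonsmooth. Fix a problem in $\mathbb R^n$ and subtract $a^Tx$ from its objective. For almost every $a$, every bounded run converges R-linearly to a KKT point. The vectors $a$ for which some bounded run does not converge form a set of Hausdorff dimension at most $n-1$. More generally, for $0<s\le1$ the $s$-th powers of the residuals are summable outside a set of dimension at most $n-s$. These bounds are attained for $n\ge2$. Averaged over $a$, only $O(\log(1/\epsilon))$ iterations have residual above $\epsilon$.

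## 1. Introduction

We study the family of problems

$$
\begin{aligned}
&\underset{x\in\mathbb R^n}{\text{minimize}}&& f_a(x):=f(x)-a^Tx\\
&\text{subject to}&& c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\ge0,\ i\in\mathcal I,
\end{aligned}\tag{1.1}
$$

with $m$ constraints in total. The functions $f$ and $-c_i$, $i\in\mathcal I$, are upper-$\mathcal C^2$, and the equality constraints have locally Lipschitz gradients. The vector $a$ is called the *tilt*. It does not change the feasible set. Upper-$\mathcal C^2$ functions are locally minima of compact families of smooth functions, which is how they arise in two-stage optimization.

For smooth constraints, Wang and Petra [24] proposed an SQP method with a line search on the $\ell_1$ merit function. Their main results [24, Theorems 5.10, 5.11, 5.17, 5.18] give convergence of the iterates under three hypotheses beyond those of their global analysis. The constraints are $\mathcal C^2$, the matrices in the subproblems are large enough to force unit steps, and a potential function in $3n$ variables is a KL function. The rate is R-linear if the KL exponent is at most $1/2$.

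Related convergence theorems also rest on the KL property. Bolte and Pauwels [5] treated SQP methods for smooth tame problems. Mordukhovich, Song, Zeng and Zhang [19] allowed nonsmooth inequality constraints and did not require unit steps. For subgradient methods on upper-$\mathcal C^2$ functions, subsequential convergence is proved in [2], and rates under the KL property in [15]. Some additional hypothesis is needed, since descent methods can fail to converge even on smooth functions [1].

Another line of work studies generic perturbations. It covers smooth programs [23] and semialgebraic problems [9], where the constraint map is perturbed together with the objective. For convex problems, Mignot's theorem [21, Theorem 9.65] gives an error bound for almost every tilt. Generic nondegeneracy for convex and lower-$\mathcal C^2$ functions is proved in [10]. Logarithmic smoothed complexity bounds for gradient descent on convex and radially monotone objectives appear in [8]. These results do not cover (1.1), whose merit function is a difference of two nonsmooth convex functions, neither of which need be tame.

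We analyze the algorithm of [24] without modifying it. A run is called bounded if its iterates, penalty parameters, matrices and inverse matrices are bounded, as they are in the analysis of [24]. The results are as follows.

1. For almost every tilt, every bounded run converges R-linearly to a KKT point (Theorem 5.1). All three hypotheses above and the exponent condition are removed. One null set serves all starting points, subgradients and matrices.
2. Bounded runs converge for all tilts outside a set of dimension at most $n-1$, and their residuals are $s$-summable outside a set of dimension at most $n-s$ (Theorem 5.3). Both bounds are optimal (Section 6).
3. On average over the tilt, a bounded run has $O(\log(1/\epsilon))$ iterations with residual above $\epsilon$ (Theorem 5.3). Sufficient decrease alone gives $O(\epsilon^{-2})$.

For completeness, Theorem 5.4 recovers the theorems of [24] for a prescribed problem, without their size conditions on the matrices.

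Section 2 collects background. Section 3 presents the algorithm and its descent properties. Section 4 proves an error bound and a covering estimate for (1.1), and Section 5 derives the convergence theorems. Section 6 gives the extremal examples.

## 2. Background and notations

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{vol}$ for Lebesgue measure and $\dim$ for Hausdorff dimension. The Clarke subdifferential is $\bar\partial$. The limiting subdifferential is $\partial$, which is the usual subdifferential for convex functions. A function $H$ is 1-strongly convex if $H-\frac12\|\cdot\|^2$ is convex.

A finite function $F$ is upper-$\mathcal C^2$ if and only if, near each point, $\frac\rho2\|\cdot\|^2-F$ is convex for some $\rho$ [21, Theorem 10.33]. If one $\rho$ works on all of $\mathbb R^n$, then $g\in\bar\partial F(x)$ is equivalent to

$$
F(y)\le F(x)+g^T(y-x)+\tfrac\rho2\|y-x\|^2\quad\text{for all }y.\tag{2.1}
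$$

For a finite convex function $G$ with conjugate $G^*$, let

$$
\Gamma_G(x,p)=G(x)+G^*(p)-p^Tx\ge0 .
$$

This gap is convex in $p$ and vanishes exactly when $p\in\partial G(x)$. It satisfies $\Gamma_{G+H}(x,p+q)\le\Gamma_G(x,p)+\Gamma_H(x,q)$.

We use the following classical facts.

**Proposition 2.1.**

(i) A Lipschitz map $A:\mathbb R^n\to\mathbb R^n$ sends null sets to null sets. The set where $A$ is nondifferentiable or has a singular derivative also has a null image [11, Chapters 2–3].

(ii) If $u,w$ are finite convex functions on $\mathbb R^n$ and $T$ is a Borel set, then $\partial u(T)$ is measurable and $\operatorname{vol}\partial u(T)\le\operatorname{vol}\partial(u+w)(T)$ [13, Chapter 2].

(iii) A convex body $K\subset\mathbb R^n$ with centroid $o$ satisfies $o-K\subset n(K-o)$ [22].

(iv) If $Y\subset\mathbb R^n$ is Borel and $0<\beta<\dim Y$, there is a nonzero finite measure $\nu$, concentrated on $Y$, that gives each ball of radius $r$ mass at most $r^\beta$ [17, Theorem 8.8].

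(v) If $S\subset\mathbb N$ has lower density $\beta$, then $Y_S=\{\sum_{j\in S}\omega_j2^{-j}:\omega_j\in\{0,1\}\}$ has dimension $\beta$ [4, Chapter 1]. For nonempty Borel $Y$, $\dim(Y\times\mathbb R^k)\ge\dim Y+k$ [17, Theorem 8.10].

The KL property is used only in Section 5.3. A proper lower semicontinuous function $L$ has it at $\bar u$ if

$$
\varphi'(L(u)-L(\bar u))\operatorname{dist}(0,\partial L(u))\ge1\tag{2.2}
$$

whenever $u$ is near $\bar u$ and $L(u)-L(\bar u)$ is positive and small. Here $\varphi$ is continuous and concave, $\varphi(0)=0$, and $\varphi$ is $\mathcal C^1$ with $\varphi'>0$ to the right of $0$. The exponent is $\alpha$ if $\varphi(t)$ is a multiple of $t^{1-\alpha}$. A KL function has this property on all of $\operatorname{dom}\partial L$. If $L$ is constant on a compact set and has the property at each of its points, one $\varphi$ works near the whole set [6, Lemma 6].

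## 3. Nonsmooth SQP algorithm

The following is our only standing assumption on the data.

**Assumption 3.1.** The functions $f$ and $-c_i$, $i\in\mathcal I$, are upper-$\mathcal C^2$ on $\mathbb R^n$. The functions $c_i$, $i\in\mathcal E$, have locally Lipschitz gradients.

### 3.1. Algorithm description

Let $\mathcal J(x)$ be the set of $m\times n$ matrices whose $i$-th row belongs to $\bar\partial c_i(x)$. Define

$$
V(u)=\sum_{i\in\mathcal E}|u_i|+\sum_{i\in\mathcal I}\max\{-u_i,0\},\qquad v(x)=V(c(x)),\qquad \phi_a(x,\theta)=f_a(x)+\theta v(x).
$$

With $\Lambda_\theta=\{\lambda:\|\lambda\|_\infty\le\theta,\ \lambda_i\ge0\text{ for }i\in\mathcal I\}$, we have $\theta V(u)=\max_{\lambda\in\Lambda_\theta}(-\lambda^Tu)$.

**Algorithm 1** ([24]). Fix $\eta,\tau\in(0,1)$ and $\gamma>0$. Given $x_0$ and $\theta_0>0$, repeat for $k=0,1,\dots$

1. Choose $g_k\in\bar\partial f(x_k)$, $J_k\in\mathcal J(x_k)$ and a symmetric positive definite $B_k$.
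2. Let $d_k$ minimize $(g_k-a)^Td+\frac12d^TB_kd+\theta_kV(c(x_k)+J_kd)$. Let $\lambda^k\in\Lambda_{\theta_k}$ be a multiplier, so that
$$
g_k-a+B_kd_k=J_k^T\lambda^k,\qquad \theta_kV(c(x_k)+J_kd_k)=-(\lambda^k)^T(c(x_k)+J_kd_k).\tag{3.1}
$$
3. Set $\theta_{k+1}=\max\{\theta_k,\|\lambda^k\|_\infty+\gamma\}$.
4. Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\tau,\tau^2,\dots\}$ with
$$
\phi_a(x_k,\theta_k)-\phi_a(x_k+\alpha d_k,\theta_k)\ge\tfrac12\eta\alpha\,d_k^TB_kd_k.\tag{3.2}
$$

For smooth constraints, step 2 is the subproblem of [24] with the slack variables eliminated. We omit the stopping test and call the resulting infinite sequence a *run*. Its *residual* $r_k\ge0$ is defined by

$$
r_k^2=\|d_k\|^2+v(x_k)+\sum_i|\lambda_i^kc_i(x_k)|.
$$

We call $x$ *$(r,\theta)$-stationary for $a$* if there are $g\in\bar\partial f(x)$, $J\in\mathcal J(x)$ and $\lambda\in\Lambda_\theta$ with

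$$
\|g-a-J^T\lambda\|\le r,\qquad v(x)+\sum_i|\lambda_ic_i(x)|\le r^2.\tag{3.3}
$$

The KKT points of (1.1) are the points that are $(0,\theta)$-stationary for some $\theta$.

**Definition 3.2.** Let $M\ge1$ be an integer. A run is *$M$-bounded* if $\|a\|\le M$ and, for all $k$,

$$
\|x_k\|\le M,\qquad\theta_k\le M,\qquad M^{-1}I\preceq B_k\preceq MI.
$$

It is *bounded* if it is $M$-bounded for some $M$.

### 3.2. Global convergence analysis

A constraint qualification is needed only to bound $\theta_k$. Call $x$ *qualified* if no $J\in\mathcal J(x)$ and nonzero $\lambda\in\Lambda_1$ satisfy $J^T\lambda=0$ and $\lambda^Tc(x)\le0$. At a feasible point of smooth constraints, this is the Mangasarian–Fromovitz condition used in [24].

**Lemma 3.3.** Suppose that $x_k$, $B_k$ and $B_k^{-1}$ are bounded and that every accumulation point of $\{x_k\}$ is qualified. Then the run is bounded.

*Proof.* Otherwise, along a subsequence, $\|\lambda^k\|_\infty\to\infty$, $\lambda^k/\|\lambda^k\|_\infty\to\lambda\ne0$, $x_k\to\bar x$ and $J_k\to J\in\mathcal J(\bar x)$. Since $V\ge0$, (3.1) gives

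$$
(\lambda^k)^Tc(x_k)+(g_k-a)^Td_k+d_k^TB_kd_k\le0 .
$$

Hence $(\lambda^k)^Tc(x_k)$ is bounded above and $\|d_k\|=O(\|\lambda^k\|_\infty^{1/2})$. Dividing by $\|\lambda^k\|_\infty$, here and in the first equation of (3.1), yields $\lambda^Tc(\bar x)\le0$ and $J^T\lambda=0$. This is a contradiction. ∎

**Reduction to compact support.** By (3.1), all trial points of all $M$-bounded runs lie in one ball. Multiply $f$ and the $c_i$ by a smooth, nonnegative, compactly supported function that equals $1$ near this ball. This preserves Assumption 3.1, the $M$-bounded runs and the KKT points in the ball. Null sets and dimension bounds are preserved by a countable union over $M$.

Through Section 5.2 we therefore fix $M$ and assume that the data have compact support. Then one $\rho>0$ works in (2.1) for $f$, for all $-c_i$, and for $c_i$ with $i\in\mathcal E$. Put $\sigma=1+\rho(1+mM)$. For $g\in\bar\partial f(x)$, $J\in\mathcal J(x)$, $\lambda\in\Lambda_M$ and all $y$,

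$$
f_a(y)-\lambda^Tc(y)\le f_a(x)-\lambda^Tc(x)+(g-a-J^T\lambda)^T(y-x)+\tfrac{\sigma-1}2\|y-x\|^2.\tag{3.4}
$$

Step 3 may increase a bounded penalty parameter infinitely often. The next lemma shows that finitely many merit functions suffice nevertheless.

**Lemma 3.4.** There are $\mu,h>0$ such that the following holds for every tilt and every $M$-bounded run. If $0\le\theta\le\theta_k\le\theta_{k+1}\le\theta+h$, then $x_k$ is $(Mr_k,\theta)$-stationary and

$$
\phi_a(x_k,\theta)-\phi_a(x_{k+1},\theta)\ge\mu r_k^2.\tag{3.5}
$$

*Proof.* Let $\delta_k=\theta_kv(x_k)+(\lambda^k)^Tc(x_k)\ge0$. Maximize both sides of (3.4) over $\lambda\in\Lambda_{\theta_k}$, and use the convexity of $V$ and (3.1). For $\alpha\in[0,1]$ this gives

$$
\phi_a(x_k,\theta_k)-\phi_a(x_k+\alpha d_k,\theta_k)\ge\alpha(d_k^TB_kd_k+\delta_k)-\tfrac\sigma2\alpha^2\|d_k\|^2 .
$$

Thus (3.2) holds for $\alpha\le1/(M\sigma)$, and $\alpha_k\ge\underline\alpha:=\tau/(M\sigma)$. The decrease $\Delta_k=\phi_a(x_k,\theta_k)-\phi_a(x_{k+1},\theta_k)$ therefore satisfies

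$$
\Delta_k\ge\frac{\eta\underline\alpha}{2M}\|d_k\|^2,\qquad \Delta_k\ge\underline\alpha\,\delta_k-\frac\sigma2\|d_k\|^2 .
$$

So $\|d_k\|^2+\delta_k$ is at most a fixed multiple of $\Delta_k$.

Suppose $\theta_{k+1}-\theta_k\le\gamma/2$. Then $\|\lambda^k\|_\infty\le\theta_k-\gamma/2$. A violated constraint contributes at least $\frac\gamma2|c_i(x_k)|$ to $\delta_k$ and at most $(1+M)|c_i(x_k)|$ to $r_k^2$. A satisfied constraint contributes equally to both. Hence $\Delta_k\ge2\mu r_k^2$ for a fixed $\mu>0$.

Take $h=\min\{\gamma/2,\mu\}$. The left side of (3.5) is then at least $\Delta_k-hv(x_k)\ge\mu r_k^2$. Finally, $\|\lambda^k\|_\infty\le\theta_{k+1}-\gamma\le\theta$ and $\|B_kd_k\|\le Mr_k$, which gives the stationarity claim. ∎

For a grid value $\theta\in\{0,h,2h,\dots\}\cap[0,M]$, the indices $k$ with $\theta\le\theta_k\le\theta_{k+1}<\theta+h$ form an interval of integers. We call it the *phase* of $\theta$. At most $M/h$ indices belong to no phase, and the last phase contains all large $k$.

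**Theorem 3.5.** Every $M$-bounded run satisfies $\sum_kr_k^2<\infty$, and its accumulation points are $(0,M)$-stationary.

*Proof.* Sum (3.5) over the last phase. Then pass to the limit in (3.3), using that Clarke subdifferentials are locally bounded and have closed graphs. ∎

## 4. Upper-$\mathcal C^2$ functions and tilts

This section concerns the problem alone, not the algorithm.

### 4.1. An error bound for almost every tilt

The merit function adds a penalty to $f$, which destroys the upper-$\mathcal C^2$ property. Subtracting a penalty preserves it. We show that approximate KKT points are approximate critical points of functions obtained by such a subtraction. The main difficulty comes from active constraints whose multipliers tend to zero.

In the next two lemmas, $F$ is a finite function such that $H=\frac\sigma2\|\cdot\|^2-F$ is 1-strongly convex, and $F_a(x)=F(x)-a^Tx$. Let $X(z)$ be the minimizer of $H(y)-z^Ty$, and put $A(z)=\sigma X(z)-z$. The map $X$ is 1-Lipschitz, so $A$ is Lipschitz. Since $\bar\partial F(x)=\sigma x-\partial H(x)$,

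$$
a\in\bar\partial F(x)\quad\Longleftrightarrow\quad (x,a)=(X(z),A(z))\ \text{ for }z=\sigma x-a .
$$

This is Minty's parametrization [18]. The first lemma is the usual Sard argument for it.

**Lemma 4.1.** For almost every $a$ and every $\bar x$ with $a\in\bar\partial F(\bar x)$, there is $\kappa_0$ such that $\|x-\bar x\|\le\kappa_0\|a'-a\|$ whenever $a'\in\bar\partial F(x)$ and $(x,a')$ is near $(\bar x,a)$.

*Proof.* By Proposition 2.1(i), for almost every $a$ the map $A$ has an invertible derivative at every point of $A^{-1}(a)$. One such point is $\bar z=\sigma\bar x-a$. Thus $\|z-\bar z\|\le\kappa_0\|A(z)-a\|$ near $\bar z$. Take $z=\sigma x-a'$ and use $\|x-\bar x\|\le\|z-\bar z\|$. ∎

The second lemma takes the place of strict complementarity. Its proof uses a contact set, as in the Alexandrov maximum principle [13].

**Lemma 4.2.** Let $\psi\ge0$ be finite and compactly supported, with $\psi+\frac\sigma2\|\cdot\|^2$ convex. For almost every $a$ and every $\bar x$ with $a\in\bar\partial F(\bar x)$ and $\psi(\bar x)=0$, there is $s>0$ such that

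$$
F_a(y)+s\psi(y)\le F_a(\bar x)+\tfrac\sigma2\|y-\bar x\|^2\quad\text{for all }y.\tag{4.1}
$$

*Proof.* The set $U=\{\psi>0\}$ is open and bounded. For $s\ge0$, let $Z_s$ be the set of $z$ for which the coercive function $H(y)-s\psi(y)-z^Ty$ has a global minimizer in $U$. Then $Z_0=\partial H(U)$ has finite volume. Also $Z_0\subset Z_s$, because subtracting $s\psi$ lowers values only in $U$.

Let $u$ be the convex envelope of $H-s\psi$. It is finite because $H-s\psi$ is bounded below. Let $T$ be the Borel set of points of $U$ where $u=H-s\psi$. Then $Z_s=\partial u(T)$.

The function $w=s(\psi+\sigma H)$ is convex, and $u+w\le(1+s\sigma)H$ with equality on $T$. Hence $\partial(u+w)(y)\subset(1+s\sigma)\partial H(y)$ for $y\in T$. Proposition 2.1(ii) gives

$$
\operatorname{vol}Z_s\le\operatorname{vol}\partial(u+w)(T)\le(1+s\sigma)^n\operatorname{vol}Z_0 .
$$

Therefore $Z=\bigl(\bigcap_{j\ge1}Z_{1/j}\bigr)\setminus Z_0$ is null, and so is $A(Z)$.

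Let $a\notin A(Z)$, let $\bar x$ be as in the statement, and put $\bar z=\sigma\bar x-a$. Then $\bar z\notin Z$. Also $\bar z\notin Z_0$, since $X(\bar z)=\bar x\notin U$. So $\bar z\notin Z_s$ for some $s>0$. The minimum of $H(y)-s\psi(y)-\bar z^Ty$ is then attained where $\psi=0$, and is thus at least $H(\bar x)-\bar z^T\bar x$. This inequality is (4.1). ∎

For $S\subset\mathcal E\cup\mathcal I$, define

$$
\psi_S=\sum_{i\in S\cap\mathcal E}|c_i|+\sum_{i\in S\cap\mathcal I}\max\{c_i,0\}.
$$

The sign in the second sum is opposite to the one in $v$. Since $\psi_S+\frac{m\rho}2\|\cdot\|^2$ is convex, Lemmas 4.1 and 4.2 apply to $F=f-M\psi_S$ and $\psi=\psi_{S'}$ for any $S,S'$. Let $\mathcal N$ be the union of the finitely many null sets that they exclude.

**Theorem 4.3.** For every $a\notin\mathcal N$ and every $\bar x\in\mathbb R^n$, there are $\kappa,\delta>0$ with the following property. If $x$ is $(r,M)$-stationary for $a$, $\|x-\bar x\|\le\delta$ and $0\le r\le\delta$, then

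$$
\|x-\bar x\|\le\kappa r,\qquad f_a(x)-f_a(\bar x)\le\kappa r^2.\tag{4.2}
$$

*Proof.* Suppose not. Then there are $(r_j,M)$-stationary points $x_j$, with $r_j\to0$ and $t_j:=\|x_j-\bar x\|\to0$, that violate (4.2) for $\kappa=j$. Pass to a subsequence along which their multipliers $\lambda^j$ converge to some $\bar\lambda$. By (3.3) and (3.4),

$$
f_a(y)-(\lambda^j)^Tc(y)\le f_a(x_j)+\tfrac\sigma2\|y-x_j\|^2+2r_j^2\quad\text{for all }y.\tag{4.3}
$$

We split the constraints into three groups and use $|\lambda^j_ic_i(x_j)|\le r_j^2$.

- For $i\in S:=\{i:\bar\lambda_i\ne0\}$ we have $c_i(x_j)=O(r_j^2)$. So $\psi_S(x_j)=O(r_j^2)$ and $\psi_S(\bar x)=0$.
- For $S':=\{i\notin S:c_i(\bar x)=0\}$ we have $\epsilon_j:=\sum_{i\in S'}|\lambda_i^j|\to0$ and $\psi_{S'}(\bar x)=0$.
- For every other $i$ we have $c_i(\bar x)\ne0$, so $\lambda_i^j=O(r_j^2)$.

Put $F=f-M\psi_S$ and $\psi=\psi_{S'}$. Since $c$ is bounded, $(\lambda^j)^Tc\le M\psi_S+\epsilon_j\psi+O(r_j^2)$ uniformly on $\mathbb R^n$. Thus (4.3) gives a constant $C$ such that, for large $j$,

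$$
F_a(y)-\epsilon_j\psi(y)\le F_a(x_j)+\tfrac\sigma2\|y-x_j\|^2+Cr_j^2\quad\text{for all }y.\tag{4.4}
$$

Letting $j\to\infty$ shows that $a\in\bar\partial F(\bar x)$. Hence (4.1) holds for some $s>0$.

Taking $y=\bar x$ in (4.4) gives $F_a(\bar x)\le F_a(x_j)+\frac\sigma2t_j^2+Cr_j^2$. Insert this in (4.1) and use $\|y-\bar x\|^2\le2\|y-x_j\|^2+2t_j^2$. We obtain

$$
F_a(y)+s\psi(y)\le F_a(x_j)+\sigma\|y-x_j\|^2+2\sigma t_j^2+Cr_j^2.\tag{4.5}
$$

Now average (4.4) and (4.5) with weights $1-\omega_j$ and $\omega_j$, where $\omega_j=\epsilon_j/(s+\epsilon_j)\to0$. The terms containing $\psi$ cancel, leaving

$$
F_a(y)\le F_a(x_j)+\sigma\|y-x_j\|^2+e_j^2,\qquad e_j:=(Cr_j^2+2\sigma\omega_jt_j^2)^{1/2}.\tag{4.6}
$$

We pass to an exact subgradient at a nearby point, as in the Brøndsted–Rockafellar argument [7]. By (4.6), the function $F_a(y)-2\sigma\|y-x_j\|^2$ has a maximizer $y_j$. Comparing its values at $y_j$ and $x_j$ gives $\|y_j-x_j\|\le e_j$, since $\sigma\ge1$. Optimality gives $a+4\sigma(y_j-x_j)\in\bar\partial F(y_j)$. By Lemma 4.1, for large $j$,

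$$
t_j\le e_j+\|y_j-\bar x\|\le(1+4\sigma\kappa_0)e_j .
$$

Since $\omega_j\to0$, this implies $t_j=O(r_j)$. Finally, (4.1) at $y=x_j$ gives

$$
f_a(x_j)-f_a(\bar x)\le M\psi_S(x_j)+\tfrac\sigma2t_j^2=O(r_j^2).
$$

These two estimates contradict the choice of $x_j$. ∎

### 4.2. A covering estimate for all tilts

Let $G,H$ be finite convex functions. Call $y$ *$t$-critical for $a$* if there are $p,q$ with

$$
p-q=a,\qquad\Gamma_G(y,p)+\Gamma_H(y,q)\le t .
$$

The next lemma adapts the cap covering method of Ewald, Larman and Rogers [12]. That method was applied to differences of convex functions by Pavlica and Zajíček [20] and by Fu, Pokorný and Rataj [14]. We need a version that also controls function values.

**Lemma 4.4.** Suppose that $W=G+H$ is 1-strongly convex. Let $D$ be compact and $t_0>0$. There is $C$ such that, for every $t\in(0,t_0]$, there are finitely many points $x_l\in D$ and convex bodies $Q_l$ with the following properties.

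(i) Each $Q_l$ contains a ball of radius $\sqrt t$, and $\sum_l\operatorname{vol}Q_l\le C$.

(ii) If $y\in D$ is $t$-critical for $a$, then there is $l$ with $a\in Q_l$ and

$$
\bigl|(G-H)(y)-(G-H)(x_l)-a^T(y-x_l)\bigr|\le(4n+5)t .
$$

*Proof.* For $x\in D$ let $K(x)=\{z:\Gamma_W(x,z)\le t\}$. By strong convexity, $K(x)$ contains a ball of radius $\sqrt t$. Every $z\in K(x)$ satisfies $\|z\|\le t_0+\max_{\|e\|=1}W(x+e)-W(x)$. So these convex bodies lie in one ball that does not depend on $t$.

Let $o(x)$ be the centroid of $K(x)$, and put $K'(x)=\frac12(K(x)+o(x))\subset K(x)$. Choose a maximal family of points $x_l\in D$ whose sets $K'(x_l)$ are pairwise disjoint. The family is finite, and $\sum_l\operatorname{vol}K(x_l)$ is bounded independently of $t$. Pick $p_l\in\partial G(x_l)$ and $q_l\in\partial H(x_l)$, and set

$$
\beta=4(n+1),\qquad Q_l=p_l-q_l+\beta\,(K(x_l)-K(x_l)).
$$

Proposition 2.1(iii) gives $K-K\subset(n+1)(K-o)$ for each of these bodies. This proves (i).

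Let $y\in D$ be $t$-critical for $a$, with corresponding $p,q$. By maximality there are $x=x_l$ and a point $w\in K'(y)\cap K'(x)$. Consider the affine function

$$
\ell(z)=t+W(x)-W(y)-z^T(x-y)=t+\Gamma_W(x,z)-\Gamma_W(y,z).
$$

It is nonnegative on $K(y)$, and $\ell(w)\le2t$. Since $w$ is the midpoint of $o(y)$ and a point of $K(y)$, we get $\ell(o(y))\le4t$. For $z\in K(y)$, the point $o(y)-(z-o(y))/n$ also lies in $K(y)$. Hence $\ell(z)\le(n+1)\ell(o(y))\le\beta t$.

Since $p+q\in K(y)$, it follows that

$$
\Gamma_G(x,p)+\Gamma_H(x,q)=\Gamma_G(y,p)+\Gamma_H(y,q)+\ell(p+q)-t\le\beta t.\tag{4.7}
$$

By convexity of the gaps, both $p_l+q_l+(p-p_l)/\beta$ and $p_l+q_l+(q-q_l)/\beta$ lie in $K(x)$. Subtracting them gives $a\in Q_l$.

Finally, $G(\cdot)-H(\cdot)-a^T(\cdot)$ differs from $\Gamma_G(\cdot,p)-\Gamma_H(\cdot,q)$ by a constant. By (4.7), its values at $x$ and $y$ differ by at most $(\beta+1)t$. ∎

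For $0\le\theta\le M$, the merit function splits as $f+\theta v=G_\theta-H_\theta$, where

$$
G_\theta=\theta\psi_{\mathcal E\cup\mathcal I}+\tfrac\sigma2\|\cdot\|^2,\qquad H_\theta=-f+\theta\sum_{i\in\mathcal I}c_i+\tfrac\sigma2\|\cdot\|^2 .
$$

Both functions are 1-strongly convex.

**Lemma 4.5.** If $x$ is $(r,\theta)$-stationary for $a$, then it is $2Mr^2$-critical for $a$ with respect to $(G_\theta,H_\theta)$.

*Proof.* Take $g,J,\lambda$ from (3.3), and let $\mathbf 1_{\mathcal I}$ be the indicator vector of $\mathcal I$. The vector $\pi=\theta\mathbf 1_{\mathcal I}-\lambda$ belongs to $\Lambda_\theta$, so $\theta\psi_{\mathcal E\cup\mathcal I}\ge\pi^Tc$ everywhere. At $x$ the difference between the two sides is $\theta v(x)+\lambda^Tc(x)\le Mr^2$. With $p_0=J^T\pi+\sigma x$, inequality (2.1) for the constraints gives

$$
G_\theta(y)\ge G_\theta(x)-Mr^2+p_0^T(y-x)+\tfrac12\|y-x\|^2\quad\text{for all }y.
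$$

Hence $\Gamma_{G_\theta}(x,p)\le Mr^2+\frac12\|p-p_0\|^2$ for all $p$.

Take $q=-g+\theta J^T\mathbf 1_{\mathcal I}+\sigma x\in\partial H_\theta(x)$ and $p=q+a$. Then $\|p-p_0\|=\|g-a-J^T\lambda\|\le r$, which proves the claim. ∎

## 5. Local convergence analysis

### 5.1. Linear convergence for almost every tilt

The passage from an error bound to a linear rate follows Luo and Tseng [16].

**Theorem 5.1.** Under Assumption 3.1, the following holds for almost every $a\in\mathbb R^n$. Every bounded run of Algorithm 1 converges to a KKT point $\bar x$ of (1.1), and there are $q_0\in(0,1)$ and $q_1>0$ with

$$
\|x_k-\bar x\|+r_k\le q_1q_0^k\quad\text{for all }k.
$$

For given $a$ and $M$, the same $q_0$ works for all $M$-bounded runs.

*Proof.* Fix $M$ and $a\notin\mathcal N$. The $(0,M)$-stationary points of norm at most $M$ form a compact set $\mathcal K$. Its points are isolated, by Theorem 4.3 with $r=0$. So $\mathcal K$ is finite, and one $\kappa$ works in (4.2) at all of its points.

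By Theorem 3.5, the accumulation points of an $M$-bounded run lie in $\mathcal K$, and $\|x_{k+1}-x_k\|\le r_k\to0$. The run therefore converges to some $\bar x\in\mathcal K$.

Let $\theta$ be the grid value of the last phase, and put $e_k=\phi_a(x_k,\theta)-f_a(\bar x)$. For large $k$, the numbers $e_k$ decrease to $0$. Lemma 3.4 and Theorem 4.3 give

$$
e_k-e_{k+1}\ge\mu r_k^2,\qquad e_k\le Cr_k^2,\qquad C:=\kappa M^2+M+\mu .
$$

Thus $e_{k+1}\le q_0^2e_k$ with $q_0=(1-\mu/C)^{1/2}$. The claim follows from $r_k^2\le e_k/\mu$ and $\|x_k-\bar x\|\le\kappa Mr_k$. ∎

### 5.2. Exceptional tilts and iteration counts

Let $\bar r\ge1$ bound the residuals of all $M$-bounded runs, and put $\epsilon_j=2^{-j}\bar r$.

**Lemma 5.2.** There are a constant $C$ and Borel functions $N_j:\mathbb R^n\to[0,\infty)$, $j\ge0$, with the following properties.

(i) In an $M$-bounded run with tilt $a$, at most $N_j(a)$ indices belong to a phase and satisfy $\epsilon_{j+1}<r_k\le\epsilon_j$.

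(ii) $\int N_j(a)\,da\le C$.

(iii) If $0<s'<n$ and a measure $\nu$ gives each ball of radius $r$ mass at most $r^{n-s'}$, then $\int N_j\,d\nu\le C\epsilon_j^{-s'}$.

*Proof.* For each grid value $\theta$, apply Lemma 4.4 to $(G_\theta,H_\theta)$, the ball $\|x\|\le M$ and $t=2M^3\epsilon_j^2$. Let $k$ be an index in the phase of $\theta$ with $\epsilon_{j+1}<r_k\le\epsilon_j$. By Lemmas 3.4 and 4.5, $x_k$ is $t$-critical for $a$. Assign $k$ to a body $Q_l\ni a$ given by Lemma 4.4(ii).

For the indices assigned to one body, the values $\phi_a(x_k,\theta)$ lie in an interval of length $2(4n+5)t$. By (3.5), any two of these values differ by at least $\mu\epsilon_j^2/4$. So each body receives at most $C_1=1+16(4n+5)M^3/\mu$ indices. Let $N_j$ be $C_1$ times the sum, over all $\theta$ and $l$, of the characteristic functions of the bodies. Then (i) and (ii) hold.

Each body $Q$ contains a ball of radius $\epsilon_j$, so its $\epsilon_j$-neighborhood lies in a translate of $2Q$. By volume comparison, a maximal $2\epsilon_j$-separated subset of $Q$ has at most $C_n\epsilon_j^{-n}\operatorname{vol}Q$ points, where $C_n$ depends only on $n$. The balls of radius $2\epsilon_j$ about these points cover $Q$. Thus $\nu(Q)\le2^nC_n\epsilon_j^{-s'}\operatorname{vol}Q$, and summation gives (iii). ∎

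Let $\mathcal X_s$ be the set of tilts for which some bounded run has $\sum_kr_k^s=\infty$.

**Theorem 5.3.** Let Assumption 3.1 hold.

(i) For $0<s\le1$, we have $\dim\mathcal X_s\le n-s$. In particular, for all tilts outside a set of dimension at most $n-1$, every bounded run has finite length and converges to a KKT point.

(ii) For each $M$ there is a constant $C$ with the following property. For every $\epsilon\in(0,\frac12]$ there is a Borel function $T_\epsilon$ with

$$
\int_{\|a\|\le M}T_\epsilon(a)\,da\le C\log(1/\epsilon),
$$

such that every $M$-bounded run with tilt $a$ satisfies $\#\{k:r_k>\epsilon\}\le T_\epsilon(a)$.

*Proof.* (i) Fix $M$ and put $R(a)=\sum_j\epsilon_j^sN_j(a)$. Every $M$-bounded run satisfies $\sum_kr_k^s\le\bar r^sM/h+R(a)$. It therefore suffices to bound the dimension of the Borel set $Y=\{R=\infty\}$.

If $\dim Y>n-s$, choose $s'\in(0,s)$ with $\dim Y>n-s'$. Take $\nu$ from Proposition 2.1(iv) with $\beta=n-s'$. Lemma 5.2(iii) gives

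$$
\int R\,d\nu\le C\sum_j\epsilon_j^{s-s'}<\infty .
$$

This is impossible, because $\nu$ is nonzero and concentrated on $Y$. The convergence statement follows from the case $s=1$, the bound $\|x_{k+1}-x_k\|\le r_k$ and Theorem 3.5.

(ii) Take $T_\epsilon=M/h+\sum_{j:\,\epsilon_j>\epsilon}N_j$. The sum has at most $1+\log_2(\bar r/\epsilon)$ terms, and Lemma 5.2(ii) applies to each. ∎

The constant obtained in (ii) grows at least exponentially with $n$. The estimate describes the dependence on $\epsilon$ for a fixed problem.

### 5.3. Local convergence with a KL potential function

The preceding theorems do not decide whether a prescribed tilt, say $a=0$, is exceptional. The hypothesis of [24] serves that purpose. Let $D$ be a compact convex set. Let $\sigma_0$ be such that $f$ satisfies (2.1) with constant $\sigma_0$ for all $x,y\in D$ and $g\in\bar\partial f(x)$. Put $F=\frac{\sigma_0}2\|\cdot\|^2-f$ on $D$ and $F=+\infty$ elsewhere.

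With $l>0$ and $\bar c_i(x,w)=c_i(w)+\nabla c_i(w)^T(x-w)$, the potential function of [24] is

$$
L(x,y,w)=-y^Tx+F^*(y)+\tfrac{\sigma_0}2\|x\|^2+\tfrac l2\|x-w\|^2
$$

if $V(\bar c(x,w))=0$, and $+\infty$ otherwise. We use the standard KL summation [3]. Unit steps were also avoided, for a different SQP method, in [19].

**Theorem 5.4.** Let $a=0$, let the constraints be $\mathcal C^2$, and let $L$ be a KL function. Then every bounded run in $D$ converges to a KKT point. If $L$ has exponent at most $1/2$, the convergence is R-linear.

*Proof.* Let $\theta$ be the grid value of the last phase. Put $\bar\phi=\lim_k\phi_0(x_k,\theta)$ and $e_k=\phi_0(x_k,\theta)-\bar\phi$. We consider only large $k$. We may assume $e_k>0$, since otherwise (3.5) makes the iterates eventually constant.

Since $\|\lambda^k\|_\infty<\theta_k$, both sides of the second equation in (3.1) vanish. Hence $g_k^Td_k=-d_k^TB_kd_k-(\lambda^k)^Tc(x_k)=O(r_k^2)$. Put $y_k=\sigma_0x_k-g_k\in\partial F(x_k)$ and $u_k=(x_k+d_k,y_k,x_k)$. Then

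$$
L(u_k)=f(x_k)+g_k^Td_k+\tfrac{\sigma_0+l}2\|d_k\|^2 .
$$

In the formula for $L$, replace $F^*(y)$ by $F^*(y_k)+x_k^T(y-y_k)$ and subtract $(\lambda^k)^T\bar c(x,w)$. This gives a $\mathcal C^1$ minorant of $L$ that touches it at $u_k$. Its gradient there is

$$
\Bigl(((\sigma_0+l)I-B_k)d_k,\ \ -d_k,\ \ -ld_k-\sum_i\lambda_i^k\nabla^2c_i(x_k)d_k\Bigr).
$$

Consequently, for some $C$,

$$
|L(u_k)-\bar\phi-e_k|\le Cr_k^2,\qquad\operatorname{dist}(0,\partial L(u_k))\le Cr_k .
$$

The function $L$ is continuous on its closed domain. So $L=\bar\phi$ and $0\in\partial L$ on the compact set of accumulation points of $\{u_k\}$. Take one $\varphi$ in (2.2) for this set.

For each large $k$, either $e_k\le2Cr_k^2$, or $L(u_k)-\bar\phi\ge e_k/2$. In the second case, (2.2) and concavity give $Cr_k\varphi'(e_k/2)\ge1$. In both cases the concave function $\Phi(e)=2C\varphi(e/2)+2\sqrt{2Ce}$ satisfies $\Phi'(e_k)r_k\ge1$. By (3.5),

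$$
\Phi(e_k)-\Phi(e_{k+1})\ge\Phi'(e_k)\mu r_k^2\ge\mu r_k .
$$

Thus $\sum_kr_k<\infty$, and the run converges to a KKT point by Theorem 3.5.

If the exponent is at most $1/2$, then $\Phi'(e)=O(e^{-1/2})$, so $e_k=O(r_k^2)$. By (3.5), $e_k$ decays geometrically. Hence so do $r_k$ and $\sum_{j\ge k}r_j$, which bounds the distance from $x_k$ to the limit. ∎

## 6. Examples

The first example shows that Theorem 5.3(i) is optimal for $s<1$. Letting $s\to0$ shows that the null set in Theorem 5.1 can have dimension $n$.

**Proposition 6.1.** For every $n\ge1$, there is an unconstrained convex problem with Lipschitz gradient such that $\dim\mathcal X_s=n-s$ for all $s\in(0,1)$.

*Proof.* Define the finite, 1-strongly convex function

$$
P(u)=\tfrac12u^2+\sum_{j\ge1}j^{-2}2^{-j}\sum_{l=0}^{2^j-1}\max\{u-l2^{-j},0\}.
$$

The derivative $p=(P^*)'$ is nondecreasing and 1-Lipschitz. For $0\le l<2^j$, it equals $l2^{-j}$ on an interval of length at least $j^{-2}2^{-j}$.

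Write $x=(\xi,x')$ and $a=(a_1,a')$ with $a_1\in(0,1)$. Take $f(x)=P^*(\xi)+\frac12\|x'\|^2$, $B_k=I$ and $x_0=(-1,a')$. Unit steps satisfy (3.2), so

$$
\xi_{k+1}=\xi_k+a_1-p(\xi_k).
$$

The right side is a nondecreasing function of $\xi_k$. Hence $\xi_k$ increases to the least solution of $p(\xi)=a_1$. The run is bounded, and $r_k=a_1-p(\xi_k)$.

Fix $\beta\in(0,1-s)$. The set $S=\mathbb N\setminus\bigcup_i(i!,\,i!/\beta]$ has lower density $\beta$. Let $a_1\in Y_S$ not be a dyadic rational. For $j=i!$, let $u$ be $a_1$ truncated after $j$ binary digits. Then $\epsilon:=a_1-u$ lies in $(0,2^{1-j/\beta}]$.

The run must cross the interval $\{p=u\}$. By monotonicity of the iteration, the first iterate that reaches its left end is within $\epsilon$ of that end. Inside the interval every step has length $\epsilon$. Therefore

$$
\sum_kr_k^s\ge j^{-2}2^{-j}\epsilon^{s-1}-1\ge j^{-2}2^{-j+(1-s)(j/\beta-1)}-1 .
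$$

The right side tends to infinity with $i$, so $a\in\mathcal X_s$. Proposition 2.1(v) gives $\dim\mathcal X_s\ge n-1+\beta$. Now let $\beta\uparrow1-s$. ∎

The second example shows that convergence itself can fail on a set of dimension $n-1$. In it, one coordinate must cross infinitely many barriers. The other coordinate lowers them in turn by moving back and forth.

**Proposition 6.2.** For every $n\ge2$, there is a problem with two affine constraints and an objective with locally Lipschitz gradient such that the tilts admitting a bounded nonconvergent run form a set of dimension $n-1$.

*Proof.* Let $S$ be the set of nonsquare positive integers and $Y=Y_S$, so that $\dim Y=1$. Put $w_i=2^{-i^2}$ for $i\ge1$. Whenever $u$ is a point of $Y$ truncated after $i^2$ binary digits, call $(u+w_i,u+2w_i)$ a *gap of generation $i$*. Such numbers $u$ are multiples of $2w_i$, and the intervals $[u,u+w_i]$ contain $Y$ and all later gaps. So the gaps are pairwise disjoint and do not meet $Y$.

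Choose a smooth $\chi\ge0$, supported in $[0,1]$, with $\chi'\le-8$ on $[\frac12,\frac34]$. On each gap $(u+w,u+2w)$ place the bump $w^2\chi((\xi-u-w)/w)$. Let $b_0$ and $b_1$ be the sums of the bumps of even and odd generation, respectively. Their derivatives vanish on $Y$ and are Lipschitz with constant $\|\chi''\|_\infty$.

Write $x=(\xi,\zeta,x')$ and consider

$$
f(x)=\tfrac12\xi^2+(1-\zeta)b_0(\xi)+\zeta b_1(\xi)+\tfrac12\|x'\|^2,\qquad \zeta\ge0,\quad1-\zeta\ge0 .
$$

For $a=(a_1,0,a')$ with $a_1\in Y$, take

$$
x_0=(1,0,a'),\qquad B_k=16(1+\|\chi''\|_\infty)I,\qquad\theta_0=\|b_1-b_0\|_\infty+\gamma .
$$

The subproblem separates by coordinates. At a feasible iterate, its version with the bounds on $\zeta$ enforced has multipliers at most $|b_1(\xi_k)-b_0(\xi_k)|$. So the penalty is exact, all iterates are feasible, and $\theta_k=\theta_0$. Since $f_a$ is nonincreasing along the run and coercive on the feasible set, the run is bounded.

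The step in $\xi$ has the sign opposite to that of

$$
D_k=\xi_k-a_1+(1-\zeta_k)b_0'(\xi_k)+\zeta_kb_1'(\xi_k),
$$

and the choice of $B_k$ gives

$$
|\xi_{k+1}-\xi_k|\le|\xi_k-a_1|/16.\tag{6.1}
$$

Every KKT point has $\xi=a_1$. Indeed, $b_0(\xi)>0$ forces $\zeta=1$, and $b_1(\xi)>0$ forces $\zeta=0$. Moreover $b_0'$ and $b_1'$ vanish at the zeros of $b_0$ and $b_1$, respectively. In each case $\partial f_a/\partial\xi=\xi-a_1$. By Theorem 3.5, $\xi_k\to a_1$.

Fix $i$, put $w=w_i$, and let $u$ be $a_1$ truncated after $i^2$ digits. Let $k$ be the last index with $\xi_k\ge u+\frac32w$. Then $D_k>0$. By (6.1), $\xi_k-a_1<\frac85w$ and $\xi_k-\xi_{k+1}<w/10$. Hence $\xi_k\in[u+\frac32w,u+\frac74w]$, where the bump has derivative at most $-8w$.

If $i$ is even, then $0<D_k\le2w-8w(1-\zeta_k)$, so $\zeta_k>\frac34$. If $i$ is odd, the same argument gives $\zeta_k<\frac14$. Different $i$ give different indices $k$, so $\{\zeta_k\}$ does not converge.

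The set $Y\times\{0\}\times\mathbb R^{n-2}$ has dimension $n-1$, and Theorem 5.3(i) gives the matching upper bound. ∎

## 7. Conclusions

For almost every tilt of an upper-$\mathcal C^2$ problem, bounded runs of the SQP method of Wang and Petra converge R-linearly. This requires no KL property, no unit steps and no smoothness of the inequality constraints. Convergence can fail only on a set of tilts of codimension at least one, and this bound is attained. As in [24], the limits are KKT points and need not be local minimizers.

Lemma 4.4 applies to general differences of convex functions, whereas Theorem 4.3 uses the finite number of constraints. Whether the linear rate extends to an arbitrary convex constraint set is not settled here.
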